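# THE RIDGE THRESHOLD FOR SPURIOUS LOCAL MINIMA IN SCAD QUANTILE REGRESSION WITH CORRELATED GAUSSIAN PREDICTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ridge term is often added to the SCAD penalty when predictors are highly correlated. We determine its effect on the stationary points of the unsmoothed quantile criterion. Let $\lambda$ and $\gamma$ be the SCAD and ridge parameters, and let $\phi\ge0$ be the smallest eigenvalue of the covariance matrix of the $p$ predictors. Assume Gaussian predictors and independent errors whose density is bounded below near the quantile. Assume also that the $k$ relevant predictors are well conditioned given the others, that their coefficients exceed a multiple of $\lambda$, and that $k\lambda^2$ and the ridge bias are small.

If $(\phi+\gamma)\lambda^2$ exceeds a multiple of $\log p/n$, then with high probability the ridge oracle estimator is the only stationary point having at most $cn/\log p$ coefficients larger than $\lambda$. If $\gamma\lambda^2$ also exceeds a multiple of $\log p/n$ times the average check loss of the response, it is the only stationary point in $\mathbb R^p$. The irrelevant predictors may be arbitrarily correlated. The order $\log p/n$ is sharp: below it, a design with paired predictors produces at least $\sqrt p$ spurious local minimizers. Sub-Gaussian designs are covered when $k/n$ is added to the threshold.

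## KEYWORDS

Combined penalization; Ridge-SCAD; Quantile regression; Local minima; Collinearity.

## 1. INTRODUCTION

Heavy tailed errors and strongly correlated predictors are two common obstacles to variable selection. Quantile regression (Koenker and Bassett, 1978) addresses the first. For the second, Zou and Hastie (2005) added a ridge term to the Lasso. Wang et al. (2010) added it to the SCAD penalty of Fan and Li (2001), and Huang et al. (2016) added it to the minimax concave penalty.

Amin et al. (2015) proposed Ridge-SCAD quantile regression. In their simulations it is far better than SCAD when irrelevant predictors nearly duplicate one another. Their theory does not explain this, since it keeps the eigenvalues of the design away from zero and treats the ridge term as negligible. Moreover, the combined criterion is not convex, so an algorithm can only be expected to return one of its stationary points.

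For SCAD quantile regression, Wang et al. (2012) proved that the oracle estimator is one of the local minimizers when $\lambda\gg k/\sqrt n$. Fan et al. (2014) showed that local linear approximation finds it from a good initial value, with $\lambda$ at least of order $\sqrt{k\log p/n}$. Tan et al. (2022) obtained oracle results for a smoothed loss. Wang and He (2024) bounded the error of local optima near the true parameter.

Uniqueness of stationary points has been studied for smooth losses. Zhang and Zhang (2012) treated sparse local solutions of least squares. Loh and Wainwright (2017) used restricted strong convexity and an $L_1$ side constraint. Loh (2017) treated smooth robust losses near the truth, with $n$ at least of order $k^2$.

In this article we prove uniqueness for the check loss itself. For Gaussian designs, under conditions (C1)–(C3) below and with a small ridge bias, the threshold is
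$$(\phi+\gamma)\lambda^2\asymp\frac{\log p}{n}.$$
For well conditioned designs, this gives uniqueness among sparse stationary points with $n$ of order $k\log p$ and signals of order $\sqrt{\log p/n}$. No moment of the error is needed.

With stronger signals, a vanishing ridge replaces every eigenvalue condition on the irrelevant predictors. If $E|Y|$ is bounded, a ridge of the same order gives uniqueness on all of $\mathbb R^p$, without a side constraint. That ridge can be $o(n^{-1/2})$, far too small to make the penalty convex. To our knowledge, neither uniqueness statement was previously available.

The main tool is a curvature bound for the check loss after a number of coefficients up to a small multiple of $n$ have been minimized out. It is proved with an exchangeable pair, a device due to Stein (1986), and needs no Bahadur expansion.

Section 2 gives the estimator, the theorems and their computational consequence. Section 3 contains examples, Section 4 the proofs, and Section 5 a discussion.

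## 2. STATIONARY POINTS OF COMBINED PENALIZED QUANTILE REGRESSION

### 2.1 The Ridge-SCAD Criterion and the Oracle Estimator

Consider the model
$$Y_i=x_i^{\mathrm T}\beta_0+\varepsilon_i,\qquad i=1,\dots,n,$$
with $p\ge2$ predictors and design matrix $X$, whose columns are $X_j$. Let $A$ be the support of $\beta_0$ and $k=|A|\ge1$. For $0<\tau<1$ put $\psi_\tau(t)=\tau-I(t<0)$ and $\rho_\tau(t)=t\psi_\tau(t)$. The criterion is
$$Q_n(\beta)=L_n(\beta)+\frac\gamma2\|\beta\|^2+\sum_{j=1}^pP_\lambda(|\beta_j|),\qquad L_n(\beta)=\frac1n\sum_{i=1}^n\rho_\tau(Y_i-x_i^{\mathrm T}\beta).$$
Here $\lambda>0$ and $\gamma\ge0$ are nonrandom, $a>2$, $P_\lambda(0)=0$ and $P'_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$.

A screening step may restrict the fit to a set $M$ of predictors. A vector $\beta$ supported in $M$ is *stationary on $M$* if there are $\psi_i\in\partial\rho_\tau(Y_i-x_i^{\mathrm T}\beta)$ and $\zeta_j\in\partial|\beta_j|$ such that
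$$n^{-1}X_j^{\mathrm T}\psi=\gamma\beta_j+P'_\lambda(|\beta_j|)\zeta_j,\qquad j\in M.\tag{1}$$
Since $P_\lambda(|t|)-\lambda|t|$ is continuously differentiable, every local minimizer of $Q_n$ over $\mathbb R^M$ satisfies (1).

An *oracle estimator* $\hat\beta^o$ minimizes $L_n(\beta)+\gamma\|\beta\|^2/2$ over vectors supported in $A$. We write $N(\beta)=\#\{j:|\beta_j|>\lambda\}$.

Let $\Sigma=E(xx^{\mathrm T})$ and $\|v\|_\Sigma^2=v^{\mathrm T}\Sigma v$. Let $\phi$ and $\nu$ be the largest numbers such that
$$\|v\|_\Sigma^2\ge\phi\|v\|^2,\qquad\|v\|_\Sigma^2\ge\nu\|v_A\|^2\qquad\text{for all }v\in\mathbb R^p.$$
Finally, put $\alpha=\sqrt{\log p/n}$ and $b=\gamma\|\beta_0\|/\sqrt\nu$.

### 2.2 Theoretical Properties

The following conditions involve a large constant $K$.

**C1)** The errors are i.i.d. and independent of $X$, with $\tau$th quantile zero. They have a density $f$ with $f\ge f_0>0$ on $[-\delta,\delta]$ for some $\delta>0$.

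**C2)** The $x_i$ are i.i.d. $N(0,\Sigma)$, with $\Sigma_{jj}=1$ and $\nu>0$.

**C3)** $Kk\lambda^2\le\nu$ and $\min_{j\in A}|\beta_{0j}|\ge K\lambda/\nu$.

**C4)** $(\phi+\gamma)\lambda^2\ge K(\alpha^2+b^2)$.

Condition (C1) places no restriction on the tails. In (C2), $\nu$ is the smallest eigenvalue of the conditional covariance of the relevant predictors given the others. Thus $\Sigma$ may be singular, and no bound on its largest eigenvalue is imposed. Condition (C3) controls the sparsity and the signal strength. In (C4), $b$ measures the ridge bias.

**Theorem 2.2.1 (Uniqueness)**

*There are positive constants $K,c_0,C$, depending only on $f_0,\delta,a$, such that under (C1)–(C4) the following statements hold with probability at least $1-C/p$, simultaneously for all $M\supset A$.*

1. *The oracle estimator is unique, has support $A$, and is a strict local minimizer of $Q_n$.*
2. *It is the only stationary point on $M$ with $N(\beta)\le c_0n/\log p$. In particular, it is the only one with $\|\beta-\beta_0\|\le1$, and the only one at all if $|M|\le c_0n/\log p$.*
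3. *If $\gamma>0$ and*
$$\gamma\lambda^2\ge L_n(0)\,\frac{\log p}{c_0n},\tag{2}$$
*it is the only stationary point on $M$. It is then the unique local and global minimizer of $Q_n$ on $\mathbb R^p$.*

Inequality (2) can be checked from the data. The factor $L_n(0)=n^{-1}\sum\rho_\tau(Y_i)$ is $O_P(1)$ when $E|Y|$ is bounded. It is $O_P(\log n)$ for Cauchy errors when $\|\beta_0\|_\Sigma$ is bounded.

For $0<\omega\le1$, let $\Sigma_\omega$ be the identity matrix, except that the irrelevant predictors form $\lfloor(p-k)/2\rfloor$ disjoint pairs with correlation $1-\omega$. This design has $\nu=1$ and $\phi=\omega$.

**Theorem 2.2.2 (Sharpness)**

*Assume (C1) with a fixed bounded density, and (C2) with $\Sigma=\Sigma_\omega$. Let $n,p\to\infty$ with $k\le p/2$ and $k\alpha^2\to0$. Suppose that, for a sufficiently large constant $K$,*
$$\gamma\le\omega,\qquad\gamma\|\beta_0\|\le\alpha,\qquad\lambda\ge K\alpha,\qquad\min_{j\in A}|\beta_{0j}|\ge K(\lambda+\alpha\sqrt k).$$
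*If $(\omega+\gamma)\lambda^2=o(\log p/n)$, then with probability tending to one $Q_n$ has at least $\sqrt p$ local minimizers, each selecting $A$ and a different pair of irrelevant predictors.*

One may take $\omega=\gamma$ when $\gamma>0$. Hence, when the ridge bias is at most $\alpha$, protection against arbitrary correlation requires $\gamma\lambda^2$ to be at least of order $\log p/n$.

The next condition allows non-Gaussian predictors and heteroscedastic errors.

**C5)** The pairs $(x_i,\varepsilon_i)$ are i.i.d., $\Sigma_{jj}=1$ and $\nu>0$. For every $v$, the sub-Gaussian norm of $x^{\mathrm T}v$ is at most $\sigma\|v\|_\Sigma$. Given $x$, the error has $\tau$th quantile zero and a density that is at most $f_1$ everywhere and at least $f_0$ on $[-\delta,\delta]$.

**Theorem 2.2.3 (Sub-Gaussian Designs)**

*Assume (C3), (C5) and $(\phi+\gamma)\lambda^2\ge K(\alpha^2+b^2+k/n)$, where the constants may now also depend on $\sigma$ and $f_1$. With probability at least $1-C/p$, every stationary point on any $M\supset A$ with $N(\beta)\le c_0n/\log p$ is an oracle estimator. If $\gamma>0$, all conclusions of Theorem 2.2.1 hold.*

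### 2.3 Computation and Choice of Tuning Parameters

Local linear approximation (Zou and Li, 2008) of the SCAD term, with the ridge term kept exact, gives the convex programs
$$\beta^{(t+1)}\in\arg\min_{\beta\in\mathbb R^M}\Big\{L_n(\beta)+\frac\gamma2\|\beta\|^2+\sum_{j\in M}P'_\lambda(|\beta_j^{(t)}|)\,|\beta_j|\Big\}.\tag{3}$$

**Corollary 2.3.1**

*Under (C1)–(C4), the following holds with probability at least $1-C/p$. If $M\supset A$ and either $|M|\le c_0n/\log p$ or (2) holds, then iteration (3) reaches $\hat\beta^o$ in finitely many steps from every initial value.*

The set $M$ may depend on the data. Rank correlation screening (Li et al., 2012) therefore needs no sample splitting here, provided that it retains $A$.

Suppose that $\nu$ is bounded away from zero. If $\phi$ is too, (C4) allows $\lambda\asymp\alpha$ with any $\gamma\le\alpha/\|\beta_0\|$. If $\phi=0$, the smallest order of $\lambda$ allowed by (C4) is $(\alpha\|\beta_0\|)^{1/2}$, attained at $\gamma=\alpha/\|\beta_0\|$.

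## 3. EXAMPLES

The first two examples apply the theorems to designs modelled on the simulations of Amin et al. (2015).

**Example 3.1**

Let the predictors be Gaussian with $\Sigma_{ij}=2^{-|i-j|}$, so that $\nu\ge\phi\ge1/3$. Take $\lambda$ to be a large multiple of $\alpha$, and $\gamma\|\beta_0\|\le\alpha$. Parts 1 and 2 of Theorem 2.2.1 then hold when $n\ge Ck\log p$ and $\min_A|\beta_{0j}|\ge C\sqrt{\log p/n}$. Normal, $t$ and Cauchy-contaminated errors, centred at their quantile, are all covered. For $k\le p/2$, no method can recover the support uniformly from signals of smaller order, even with normal errors (Wainwright, 2009).

**Example 3.2**

Let $\Sigma=\Sigma_{1/n}$, so that the irrelevant predictors come in almost identical pairs. Fix $k$, the nonzero coefficients, and an error law satisfying (C1) with bounded density and finite mean. Let $p\to\infty$ with $\log p\,\log n=o(\sqrt n)$.

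For SCAD alone, Theorem 2.2.2 gives at least $\sqrt p$ spurious local minimizers whenever $K\alpha\le\lambda\to0$. Now take $\gamma=1/(\sqrt n\log n)$ and $\lambda=C\alpha/\sqrt\gamma$ with $C$ large. Then $\lambda\to0$ and $\sqrt n\gamma\to0$, and Theorem 2.2.1 leaves exactly one stationary point. Both statements hold with probability tending to one.

This agrees with Table 3 of Amin et al., where the relative model error exceeds $0.6$ for SCAD and is $0.0002$ for the combined penalty. Their algorithm also linearizes the ridge term, so it differs from (3).

**Example 3.3**

Let $\gamma=0$ and $p>n$, with Gaussian predictors and nonsingular $\Sigma$. Almost surely, any $n+1$ columns have a null vector with no zero entry. Adding a large multiple of it to an exact fit on those columns gives a vector with $L_n=0$ whose nonzero coefficients all exceed $a\lambda$ in absolute value. This is a local minimizer. Thus, without a ridge, some restriction in part 2 is necessary even for independent predictors.

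## 4. PROOF OF THEOREMS

Constants $c,C>0$ may change from line to line and do not depend on $K$ or $c_0$. We use four published tools.

**(T1)** If $F$ is $L$-Lipschitz and $g$ is standard normal, then $\Pr\{F(g)-EF(g)\ge y\}\le e^{-y^2/(2L^2)}$ (Ledoux, 2001).

**(T2)** Talagrand's inequality (Ledoux, 2001, Chapter 4). Let $F$ be convex and $L$-Lipschitz, and let $\xi$ have independent coordinates, each confined to an interval of length $\ell$. Then $\Pr\{|F(\xi)-EF(\xi)|\ge y\}\le Ce^{-cy^2/(L\ell)^2}$.

**(T3)** Gordon's comparison, in the form of Thrampoulidis et al. (2015). Let the matrix $G$ and the vectors $g,h$ have independent standard normal entries. For compact index sets and continuous $H$,
$$\Pr\Big\{\min_u\max_y\,[y^{\mathrm T}Gu+H(u,y)]<0\Big\}\le2\Pr\Big\{\min_u\max_y\,[\|u\|g^{\mathrm T}y+\|y\|h^{\mathrm T}u+H(u,y)]\le0\Big\}.$$

**(T4)** The majorizing measure bound (Liaw et al., 2017). Let $Z(0)=0$, and let $Z(v)-Z(v')$ have sub-Gaussian norm at most $L\|v-v'\|_\Sigma$. Then, for $w\sim N(0,\Sigma)$, with probability at least $1-2e^{-y^2}$,
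$$\sup_V|Z(v)|\le CL\Big(E\sup_V|w^{\mathrm T}v|+y\sup_V\|v\|_\Sigma\Big).$$

Put $r_0=\delta/2$ and $\kappa=f_0/288$. For $J\subset A$, define the profile loss
$$\Phi_J(e)=\min_{u\in\mathbb R^J}\Big\{\frac1n\sum_{i=1}^n\rho_\tau(e_i-x_{iJ}^{\mathrm T}u)+\frac\gamma2\|\beta_{0J}+u\|^2\Big\},\qquad e\in\mathbb R^n.$$
It is convex and $n^{-1/2}$-Lipschitz. Each of its subgradients has the form $\psi/n$, where $\psi_i\in\partial\rho_\tau(e_i-x_{iJ}^{\mathrm T}u)$ for any minimizer $u$. Let $\pi_J$ be the probability that some minimizer at $e=\varepsilon$ has $\|X_Ju\|^2>f_0\delta^3n/256$. Note that $\pi_\emptyset=0$.

The first lemma shows that the profile loss grows quadratically at scales much smaller than the estimation error of $u$.

**Lemma 4.1:**

*Assume (C1) and (C2). Let $g\sim N(0,I_n)$ be independent of the data. For $0<r\le r_0$,*
$$\Pr\{\Phi_J(\varepsilon+rg)-\Phi_J(\varepsilon)<4\kappa r^2\}\le Ce^{-cnr^2}+\pi_J.$$

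**Proof:**

Put $t=r/3\le\delta/6$. Let $h$ be the continuous even function that equals $f_0/2$ on $[0,\delta/2]$, is linear on $[\delta/2,3\delta/4]$, and vanishes beyond $3\delta/4$.

Independently for each $i$, given $\varepsilon_i=x$, set $\varepsilon_i'=x\pm t$ with probabilities $h(x\pm t/2)/f(x)$, and $\varepsilon_i'=x$ otherwise. We read $0/0$ as $0$. Both probabilities are at most $1/2$. The move from $x$ to $x+t$ and its reverse both have density $h(x+t/2)$, so $(\varepsilon_i,\varepsilon_i')$ is exchangeable. Also
$$E(\varepsilon_i'-\varepsilon_i\mid\varepsilon_i)=-t^2d(\varepsilon_i),\qquad d(x)=\frac{h(x-t/2)-h(x+t/2)}{tf(x)}.$$
We have $|d|\le2/\delta$, and $d(x)=0$ for $|x|\le(\delta-t)/2$. The integral of $d(x)f(x)$ is $f_0/2$ over $x>0$ and $-f_0/2$ over $x<0$. Hence
$$E\,\psi_\tau(\varepsilon_i)d(\varepsilon_i)=f_0/2.\tag{4}$$

Let $\xi_i=\varepsilon_i'-\varepsilon_i+t^2d(\varepsilon_i)$. Given the data, these variables are independent, centred and bounded by $2t$. Each is smaller in the convex order than $2t$ times a random sign. That variable is in turn smaller than $rg_i$, by Jensen's inequality and $rE|g_i|\ge2t$. Replacing one coordinate at a time gives
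$$E\{\Phi_J(\varepsilon+rg)\mid X,\varepsilon\}\ge E\{\Phi_J(\varepsilon+\xi)\mid X,\varepsilon\}.$$
By (T1) and (T2), except with probability $Ce^{-cnr^2}$,
$$\Phi_J(\varepsilon+rg)\ge\Phi_J(\varepsilon+\xi)-f_0t^2/16.\tag{5}$$

Next condition on $X$ and the unordered pairs $\{\varepsilon_i,\varepsilon_i'\}$. The vectors $\varepsilon$ and $\varepsilon'$ then have the same law, with independent coordinates confined to intervals of length $t$. Applying (T2) to each shows that, except with probability $Ce^{-cnr^2}$,
$$\Phi_J(\varepsilon')\ge\Phi_J(\varepsilon)-f_0t^2/16.\tag{6}$$

Finally, let $\psi'/n$ be a subgradient and $u$ a minimizer at $e=\varepsilon'$. Convexity gives
$$\Phi_J(\varepsilon+\xi)\ge\Phi_J(\varepsilon')+t^2\cdot\frac1n\sum_i\psi_i'd(\varepsilon_i).\tag{7}$$
If $d(\varepsilon_i)\ne0$, then $\varepsilon_i'$ has the sign of $\varepsilon_i$ and $|\varepsilon_i'|>\delta/4$. For such $i$ we have $\psi_i'=\psi_\tau(\varepsilon_i)$ unless $|x_{iJ}^{\mathrm T}u|\ge\delta/4$. Since $(X,\varepsilon')$ has the law of $(X,\varepsilon)$, there are at most $f_0\delta n/16$ exceptions, outside an event of probability $\pi_J$. They change the average in (7) by at most $f_0/8$.

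By (4) and Hoeffding's inequality, that average is therefore at least $f_0/4$, except with probability $e^{-cn}+\pi_J$. Combining (5)–(7) gives an increase of at least $f_0t^2/8=4\kappa r^2$. ∎

To make this bound uniform, regress the remaining predictors on those in $J$. This gives $X_{J^c}=X_J\Gamma+W$, with $W$ independent of $(X_J,\varepsilon)$. For $z\in\mathbb R^{J^c}$, the entries of $Wz$ have standard deviation $r(z)=\|(-\Gamma z,z)\|_\Sigma$. In particular,
$$r(z)^2\ge\nu(\|\Gamma z\|^2+\|z_{A\setminus J}\|^2),\qquad r(z)^2\ge\phi\|z\|^2.\tag{8}$$

**Lemma 4.2:**

*Assume (C1) and (C2), and let $k/n$ and $b$ be below a sufficiently small constant. Let $J\subset A$, $\emptyset\ne T\subset J^c$ and $s\ge\sqrt{|T|/n}$. With probability at least $1-Ce^{-ns^2}$, every $z\in\mathbb R^{J^c}$ with $r(z)\le r_0$ satisfies*
$$\Phi_J(\varepsilon-Wz)-\Phi_J(\varepsilon)\ge\kappa r(z)^2-C(s^2+\alpha\|z_{T^c}\|_1).\tag{9}$$

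**Proof:**

First suppose that $\pi_J\le Ce^{-cn}$, as is true for $J=\emptyset$. Then $\pi_J$ can be absorbed into the first term in Lemma 4.1.

The function $D(r)=\Phi_J(\varepsilon+rg)-\Phi_J(\varepsilon)$ is convex, with $D(0)=0$. Apply Lemma 4.1 at the radii $2^lC_1s\le r_0$, $l\ge0$, with $C_1$ large. The failure probabilities sum to at most $Ce^{-ns^2}$. Convexity then gives $D(r)\ge2\kappa r^2$ for $C_1s\le r\le r_0$.

For a subgradient $\psi/n$ at $\varepsilon$, we also have $D(r)\ge r\psi^{\mathrm T}g/n\ge-2rs$, except with probability $e^{-2ns^2}$. Thus
$$D(r)\ge2\kappa r^2-Cs^2,\qquad0\le r\le r_0.\tag{10}$$

Let $w$ have the law of a row of $W$. Splitting $w^{\mathrm T}z$ into its regression on $w_T$ and the residual gives
$$|w^{\mathrm T}z|\le r(z)\chi+\|z_{T^c}\|_1\,\mu,\qquad E\chi\le\sqrt{|T|},\quad E\mu\le2\sqrt{\log p}.\tag{11}$$
Here $\chi^2$ is chi-squared with at most $|T|$ degrees of freedom, and $\mu$ is the largest absolute residual. So the supremum of $|w^{\mathrm T}z|$ over $\{sr(z)+\alpha\|z_{T^c}\|_1\le1\}$ has mean at most $3\sqrt n$. It is a $(1/s)$-Lipschitz function of a standard normal vector. By (T1) and homogeneity, except with probability $e^{-2ns^2}$,
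$$n^{-1/2}|w^{\mathrm T}z|\le5\{sr(z)+\alpha\|z_{T^c}\|_1\}\quad\text{for all }z.\tag{12}$$

Now condition on $(X_J,\varepsilon)$ and write $\Phi_J(e)=\max_y\{y^{\mathrm T}e-\Phi_J^*(y)\}$. The vector $y$ ranges over the cube $n^{-1}[\tau-1,\tau]^n$, intersected with $\{X_J^{\mathrm T}y=0\}$ if $\gamma=0$. On this compact set $\Phi_J^*$ is continuous and $\|y\|\le n^{-1/2}$.

Apply (T3) to the difference of the two sides of (9), for $z$ in a finite set. In the comparison process, $\Phi_J(\varepsilon-Wz)$ is replaced by a quantity that is at least
$$\Phi_J(\varepsilon+r(z)g)-n^{-1/2}|w^{\mathrm T}z|.$$
By (10) and (12), the comparison process is positive if the constant in (9) is large enough. Letting the finite sets increase to a dense set proves (9).

It remains to bound $\pi_J$ for general $J$. Fix $r_1\le r_0$ with $9r_1^2\le f_0\delta^3/256$. Use the case $J=\emptyset$ just proved, with $T=A$ and $s$ a small constant. With probability at least $1-Ce^{-cn}$, the objective defining $\Phi_J(\varepsilon)$ exceeds its value at $u=0$ by at least $\kappa r_1^2-Cs^2-br_1>0$ on the sphere $\|u\|_\Sigma=r_1$. All its minimizers therefore lie inside that sphere.

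The usual bound on the norm of a Gaussian matrix gives $\|X_Au\|\le3\sqrt n\|u\|_\Sigma$ for all $u$, except with probability $e^{-n/2}$. Hence $\pi_J\le Ce^{-cn}$. ∎

**Proof of Theorem 2.2.1:**

We choose $c_0$ small and then $K$ large. Condition (C3) gives $\|\beta_0\|^2\ge kK^2\lambda^2/\nu^2$. Since $\phi\le\nu\le1$, (C4) yields $K^3(\gamma/\nu)^2\le1+\gamma/\nu$. It follows that
$$\gamma\le\nu/K,\qquad\alpha^2+b^2\le2\lambda^2/K,\qquad k\alpha^2\le2/K^2.\tag{13}$$
So Lemma 4.2 applies. We use it for all $T_1\subset A$ and $T_2\subset A^c$ in two ways:

- **(a)** with $J=\emptyset$ and $T=A\cup T_2$;
- **(b)** with $J=A\setminus T_1$ and $T=T_1\cup T_2\ne\emptyset$.

In each case take $s^2=3|T|\alpha^2$. The total failure probability is at most $C\sum_{m\ge1}p^mp^{-3m}\le C/p$.

Let $\beta$ be stationary on $M\supset A$, with $N(\beta)\le c_0/\alpha^2$. Put $v=\beta-\beta_0$, $R=\|v\|_\Sigma$ and
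$$T_1=\{j\in A:|\beta_j|\le a\lambda\},\qquad T_2=\{j\notin A:|\beta_j|>\lambda\},\qquad B=\sum_{j\notin A\cup T_2}|\beta_j|.$$

*Step 1: a rough bound.* By convexity, (1) and (13),
$$L_n(\beta)-L_n(\beta_0)\le-\sum_j\{\gamma\beta_j+P'_\lambda(|\beta_j|)\zeta_j\}v_j\le2\lambda\sqrt{k/\nu}\,R-\lambda B.$$
Let $t=\min(1,r_0/R)$. By convexity, $L_n(\beta_0+tv)-L_n(\beta_0)$ is at most $t$ times the right side. Compare this with (a) at $z=tv$. Since $\lambda\ge C\alpha$, the terms in $B$ can be dropped, and
$$(tR)^2\le C(k\lambda^2/\nu+|T_2|\alpha^2)\le C(1/K+c_0)<r_0^2.$$
Hence $t=1$ and $R<r_0$. Using $\|v_A\|^2\le R^2/\nu$, (C3) and (13), we obtain
$$\gamma^2\|\beta_A\|^2/\nu\le4b^2+|T_2|\alpha^2.\tag{14}$$
The same argument without the SCAD terms gives $\gamma\|\hat\beta^o\|/\sqrt\nu\le2b$.

*Step 2: $T_1$ and $T_2$ are empty.* Suppose that $m=|T_1|+|T_2|\ge1$. Put $J=A\setminus T_1$, $z=v_{J^c}$ and $r=r(z)\le R$.

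By (1), the convex function $F(\beta')=L_n(\beta')+\gamma\|\beta'_J\|^2/2$ has a subgradient at $\beta$ that vanishes on $J$. The minimum of $F$ over vectors equal to $\beta_0$ outside $J$ is $\Phi_J(\varepsilon)$. Therefore
$$F(\beta)-\Phi_J(\varepsilon)\le-\sum_{j\notin J}\{\gamma\beta_j+P'_\lambda(|\beta_j|)\zeta_j\}v_j\le(1+a)\lambda\|v_{T_1}\|_1-\gamma\lambda^2|T_2|-\lambda B.\tag{15}$$
On the other hand, $Y-X\beta=\varepsilon-Wz-X_J(v_J+\Gamma z)$. By (8), (13) and (14),
$$\Phi_J(\varepsilon-Wz)\le L_n(\beta)+\frac\gamma2\|\beta_J+\Gamma z\|^2\le F(\beta)+r\sqrt{4b^2+m\alpha^2}+\frac{r^2}{2K}.\tag{16}$$
For $j\in T_1$ we have $|v_j|\ge K\lambda/(2\nu)$. Thus (8) gives
$$\lambda\|v_{T_1}\|_1\le2r^2/K,\qquad r^2\ge\gamma\lambda^2|T_1|,\qquad r^2\ge\phi\lambda^2m.\tag{17}$$
Combining (b), (15), (16) and the first inequality of (17) yields
$$\kappa r^2/2+\gamma\lambda^2|T_2|\le C(m\alpha^2+b^2).$$
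The other two inequalities of (17) now give $(\phi+\gamma)\lambda^2m\le Cm(\alpha^2+b^2)$. This contradicts (C4) when $K>C$.

*Step 3: the small coefficients vanish.* By Step 2, (1) says that $\beta$ minimizes over $\mathbb R^M$ the convex function
$$Q^o(\beta')=L_n(\beta')+\frac\gamma2\|\beta'\|^2+\lambda\|\beta'_{A^c}\|_1.$$
We use the usual dual feasibility argument, as in Wang et al. (2012). Choose $\hat\beta^o$ and a subgradient vector $\psi^o$ at its residuals with $X_A^{\mathrm T}\psi^o/n=\gamma\hat\beta^o_A$, both depending only on $(X_A,\varepsilon)$.

For $j\notin A$, write $X_j=X_A\Gamma_j+W_j$. Here $\|\Gamma_j\|\le\nu^{-1/2}$ by (8), and $W_j$ is independent of $\psi^o$. Except with additional probability $2/p$,
$$\max_{j\notin A}|X_j^{\mathrm T}\psi^o|/n\le2b+2\alpha\le\lambda/2.\tag{18}$$
Consequently $Q^o(\beta')\ge Q^o(\hat\beta^o)+\lambda\|\beta'_{A^c}\|_1/2$ for all $\beta'$. So $\beta$ is supported in $A$ and is an oracle estimator.

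*Step 4: conclusions.* The oracle estimator is unique if $\gamma>0$. If $\gamma=0$ and it is not unique, then $L_n$ is constant along an edge on which $k-1$ observations, forming a set $I$, are interpolated. The direction $u$ of that edge is determined by the rows in $I$, and $\sum_{i\notin I}\psi_ix_{iA}^{\mathrm T}u=0$ for some $\psi_i\in\{\tau-1,\tau\}$. Each of these finitely many events has probability zero.

The restriction of $Q_n$ to $\mathbb R^A$ is coercive. Its minimizer is stationary on $A$ and has $N\le k\le c_0/\alpha^2$. By Steps 2 and 3 it equals $\hat\beta^o$, and $|\hat\beta^o_j|>a\lambda$ on $A$. Hence $Q_n-Q^o$ is constant near $\hat\beta^o$, which proves part 1.

Part 2 follows, since $\|\beta-\beta_0\|\le1$ implies $N(\beta)\le k+\lambda^{-2}\le c_0/\alpha^2$ by (13). Finally, every stationary point satisfies
$$L_n(0)\ge L_n(\beta)+n^{-1}\psi^{\mathrm T}X\beta\ge\gamma\|\beta\|^2\ge\gamma\lambda^2N(\beta).$$
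Under (2) this gives $N(\beta)\le c_0/\alpha^2$. Since $Q_n$ is coercive for $\gamma>0$, part 3 follows. ∎

**Proof of Theorem 2.2.2:**

All statements below hold with probability tending to one. Write the columns of pair $l$ as $\sqrt{1-\omega/2}\,U_l\pm\sqrt{\omega/2}\,V_l$, with independent standard normal vectors $U_l,V_l$. Coefficients $\beta',\beta''$ on this pair contribute $yU_l+tV_l$ to the fit, where
$$y=\sqrt{1-\omega/2}\,(\beta'+\beta''),\qquad t=\sqrt{\omega/2}\,(\beta'-\beta'').$$
Let $\beta^l$ minimize $L_n+\gamma\|\cdot\|^2/2$ over vectors supported in $A$ and pair $l$. Its coordinates $(y_l,t_l)$ minimize the convex function
$$G_l(y,t)=\Phi_A(\varepsilon-yU_l-tV_l)-\Phi_A(\varepsilon)+\frac{\gamma y^2}{2(2-\omega)}+\frac{\gamma t^2}{2\omega}.$$

Lemma 4.2 applies because $k/n$ and $b$ tend to zero. Cases (a) and (b) above, with convexity, give for all $l$
$$\|\beta^l-\beta_0\|_\Sigma\le C\alpha\sqrt k,\qquad y_l^2+t_l^2\le C\alpha^2.$$
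So $|\beta^l_j|>a\lambda$ on $A$. The subgradient vector $\psi^l$ of this fit is independent of all remaining columns, so $|X_j^{\mathrm T}\psi^l|/n\le3\alpha<\lambda$ for all such $j$ and all $l$. Hence $\beta^l$ is a local minimizer of $Q_n$ whenever both coefficients of the pair exceed $a\lambda$ in absolute value.

Those absolute values are at least $|t_l|/\sqrt{2\omega}-C\alpha$. Choose $\eta\to0$ so slowly that $\eta\sqrt{\log p}\to\infty$ and $\eta\alpha/(\lambda\sqrt\omega)\to\infty$. It suffices to find $\sqrt p$ pairs with $|t_l|\ge c\eta\alpha$.

Let $\psi^o/n$ be a subgradient of $\Phi_A$ at $\varepsilon$, and put
$$\Delta(e)=\Phi_A(\varepsilon-e)-\Phi_A(\varepsilon)+e^{\mathrm T}\psi^o/n\ge0.$$
We claim that
$$\max_l\Delta(\eta\alpha V_l)=o_P(\eta\alpha^2).\tag{19}$$

First consider the mean. In any one coordinate, the second derivative of $\Phi_A$ is a measure of mass at most $1/n$. After averaging over $\varepsilon_i$, it is a function bounded by $\|f\|_\infty/n$. Perturbing one coordinate at a time therefore gives $E\Delta(tV_l)\le\|f\|_\infty t^2/2$. So the conditional mean of $\Delta(\eta\alpha V_l)$ given $(X_A,\varepsilon)$, which does not depend on $l$, is $O_P(\eta^2\alpha^2)$.

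Next let $\|e\|\le\alpha\sqrt n$. Replacing $\varepsilon$ by $\varepsilon-e$ changes the objective defining $\Phi_A$ by at most $\alpha$. By (a), its minimizer satisfies $\|u\|^2\le C(\alpha+k\alpha^2)$. Thus $\|e+X_Au\|^2=o_P(n)$ uniformly in $e$.

A subgradient $\psi/n$ at $\varepsilon-e$ has $\psi_i=\psi_\tau(\varepsilon_i)$ unless $|\varepsilon_i|\le|e_i+x_{iA}^{\mathrm T}u|$. For any fixed $q>0$, the number of exceptions is at most $\#\{i:|\varepsilon_i|\le q\}+o_P(n)/q^2$. It is therefore $o_P(n)$, uniformly in $e$. It follows that $\Delta$ is $o_P(n^{-1/2})$-Lipschitz on this ball, and that $\|\psi^o\|^2/n\to\tau(1-\tau)$ in probability.

Let $\Pi$ be the radial projection onto the ball. Then $\Delta\circ\Pi$ has the same Lipschitz constant everywhere, and $\Delta\circ\Pi\le\Delta$ by convexity. Since $\log p=o(n)$, all the vectors $\eta\alpha V_l$ lie in the ball. Now (T1) and a union bound prove (19).

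Given $(X_A,\varepsilon)$, the variables $V_l^{\mathrm T}\psi^o/\|\psi^o\|$ and $U_l^{\mathrm T}\psi^o/\|\psi^o\|$ are independent standard normals. Call $l$ good if the first lies in $[\frac12\sqrt{\log p},\sqrt{\log p}]$ and the second lies in $[-1,1]$. The pairs are good independently, each with probability $p^{-1/8+o(1)}$, so at least $\sqrt p$ of them are good.

For these pairs, (19) and $\gamma\le\omega$ give $G_l(0,\eta\alpha)\le-c\eta\alpha^2$. Convexity gives
$$G_l(y_l,t_l)\ge-\frac{|y_l|}{\sqrt n}-\alpha|t_l|\ge-\frac{C\alpha^2}{\sqrt{\log p}}-\alpha|t_l|.$$
Since $G_l(y_l,t_l)\le G_l(0,\eta\alpha)$, we conclude that $|t_l|\ge c\eta\alpha/2$. ∎

**Proof of Theorem 2.2.3:**

Write $R=\|v\|_\Sigma$. By (C5), the conditional mean of $\rho_\tau(\varepsilon-y)-\rho_\tau(\varepsilon)$ lies between $f_0y^2I(|y|\le\delta)/2$ and $f_1y^2/2$. Also $E(x^{\mathrm T}v)^4\le CR^4$. After decreasing $r_0$, the mean of $L_n(\beta_0+v)-L_n(\beta_0)$ therefore lies between $f_0R^2/4$ and $f_1R^2/2$ for $R\le r_0$. The centred process $Z(v)$ satisfies the hypothesis of (T4) with $L=C/\sqrt n$.

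Fix $T=A\cup T_2$ and put
$$s^2=k/n+3(1+|T_2|)\alpha^2,\qquad H(v)=R^2+C_1(s^2+\alpha\|v_{T^c}\|_1),$$
where $C_1\ge1$. For $t=2^l\sqrt{C_1}\,s$, inequality (11) bounds $E\sup_{H(v)\le t^2}|w^{\mathrm T}v|$ by $3t^2\sqrt{n/C_1}$. Apply (T4) to this set with $y=t\sqrt{n/C_1}$, and sum over $l\ge0$. Except with probability $Ce^{-ns^2}$, we get $|Z(v)|\le CH(v)/\sqrt{C_1}$ for all $v$.

Take $C_1$ large and sum over $T_2$. With probability at least $1-C/p$, for all $T_2$ and all $v$ with $R\le r_0$,
$$\kappa R^2-C(s^2+\alpha\|v_{T^c}\|_1)\le L_n(\beta_0+v)-L_n(\beta_0)\le C(R^2+s^2+\alpha\|v_{T^c}\|_1).\tag{20}$$

Step 1 of the proof of Theorem 2.2.1 now holds with (20) in place of (a). For Step 2, stationarity gives
$$L_n(\beta)-L_n(\beta_0)\le\lambda\|v_{T_1}\|_1+bR-\gamma\lambda^2|T_2|-\lambda B,$$
and (17) holds with $R$ in place of $r$. Put $\theta^2=\alpha^2+b^2+k/n$. If $m\ge1$, then (20) yields $(\phi+\gamma)\lambda^2m\le Cm\theta^2$, a contradiction.

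It remains to replace (18). Since $L_n(\hat\beta^o)-L_n(\beta_0)\le b\|\hat\beta^o-\beta_0\|_\Sigma$, (20) gives $\|\hat\beta^o-\beta_0\|_\Sigma\le C\theta$. Let $e_j$ be the $j$th coordinate vector. Convexity and both sides of (20) give
$$\theta\,|X_j^{\mathrm T}\psi^o|/n\le\max_\pm L_n(\hat\beta^o\pm\theta e_j)-L_n(\hat\beta^o)\le C\theta^2.$$
As $\theta^2\le2\lambda^2/K$, the scores are at most $\lambda/2$. Step 3 follows, and so does Step 4 when $\gamma>0$. ∎

**Proof of Corollary 2.3.1:**

By concavity of $P_\lambda$, the objective in (3), plus a constant, is a jointly continuous majorant $S(\beta\mid\beta^{(t)})$ of $Q_n$, with equality at $\beta^{(t)}$. So $Q_n(\beta^{(t)})$ is nonincreasing. The iterates are bounded, because either $\gamma>0$, or $\phi>0$ and $|M|\le n$, in which case $X_M$ almost surely has full column rank.

Let $\beta^*$ be a limit point. Passing to the limit in $Q_n(\beta^{(t+1)})\le S(\beta\mid\beta^{(t)})$ shows that $\beta^*$ minimizes $S(\cdot\mid\beta^*)$. It is therefore stationary on $M$, and Theorem 2.2.1 gives $\beta^{(t)}\to\hat\beta^o$. Eventually the weights in (3) equal $0$ on $A$ and $\lambda$ elsewhere. The next iterate minimizes $Q^o$ and equals $\hat\beta^o$. ∎

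## 5. DISCUSSION

Under the stated conditions, the ridge parameter enters the theory of SCAD quantile regression through the product $(\phi+\gamma)\lambda^2$. An irrelevant predictor with a coefficient beyond $\lambda$ costs at least this much, up to a constant, in curvature and ridge penalty. It can gain only order $\log p/n$ from the noise, however it is correlated with the other irrelevant predictors. Lemmas 4.1 and 4.2 show that, for Gaussian designs, this comparison remains valid for a piecewise linear loss with many relevant predictors.

Several questions remain. We have not shown that the bias term in (C4), the factor $L_n(0)$ in (2), or the term $k/n$ in Theorem 2.2.3 is necessary. The tuning parameters are nonrandom, and their choice by BIC is not analysed. We have also not studied the limit distribution of the oracle estimator, although as $p\to\infty$ any such limit passes unchanged to the stationary points covered here.
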